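\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\newcommand{\Pavg}{P_{\rm avg}}
\newcommand{\Pmax}{P_{\rm max}}
\newcommand{\Rmax}{R_{\rm max}}
\newcommand{\NR}{N_{\rm R}}
\newcommand{\sNR}{\mathcal{N}_{\rm R}}
\newcommand{\sNNR}{\mathcal{N}_{\rm NR}}
\newcommand{\One}{\mathds{1}}
\newcommand{\ADM}{\mathrm{ADM}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sP}{\mathcal{P}}

\begin{document}
\title{Admission Control under Hard Deadline Constraints: A Complexity Dichotomy for Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a base station can tell in advance that the delivery ratios requested by its real-time users are feasible. The downlink uses time division with power and rate adaptation, the channels fade independently and are known at the transmitter, and a real-time packet expires after one slot. For $N$ users with a common fading law and arrival rate, we classify all fading laws. If the channel is on-off, a closed-form condition decides feasibility and gives the minimum average power. For every other fixed law, deciding feasibility to exponential accuracy is \#P-hard when the peak power is part of the input. For Rayleigh fading this holds at every fixed rational peak power. For Rayleigh fading, and for every bounded law that is not on-off, we also prove unconditionally that describing the feasible region exactly can require linear or semidefinite programs of size $2^{N^{\Omega(1)}}$. On the positive side, we give a randomized admission and scheduling algorithm for arbitrary known independent laws. It respects the deadline and the peak power exactly, and it meets every loss target and the average power budget within a factor $1+\epsilon$. Its number of real operations is polynomial in $N$, in $1/\epsilon$, and in the logarithms of the inverse loss targets and of the peak-to-average power ratio.
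\end{abstract}

\section{Introduction}
A quality-of-service guarantee for real-time (RT) traffic has two parts. The base station (BS) has to decide whether the guarantees that its users ask for can be met at all, and it then has to schedule their packets so that they are met. We call the first task admission control. Without it, even an optimal scheduler cannot promise anything to a user.

For erasure channels both tasks were solved in \cite{HBK}. The feasibility condition found there has one explicit inequality per subset of users and can be tested efficiently. Later work extended the scheduling part to fading with rate adaptation \cite{HK} and to mixtures of RT and non-real-time (NRT) traffic \cite{JS}. Ewaisha and Tepedelenlio\u{g}lu added power control, first for on-off channels \cite{ETonoff} and then for continuous fading \cite{ETcont}; see also \cite{ETlong}, which discusses the capacity region. The optimality theorem of \cite{ETcont} assumes that the problem is feasible. To our knowledge, no efficient way to check this assumption was known. The generic description of the feasible region has variables for every joint channel state \cite{Neely}, and direct simulation needs about $1/\delta$ slots to see one loss of probability $\delta$.

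We settle the complexity of this check in the model of \cite{ETcont}. The closest earlier results are in auction theory. Border's theorem \cite{Border} and its multi-unit extension \cite{Alaei} are feasibility conditions of the same kind as that of \cite{HBK}, and \cite{CDW} gives very general versions with additive error. Gopalan, Nisan and Roughgarden \cite{GNR} rule out exact extensions in several settings by showing that an expected optimum is \#P-hard to compute, and we follow this strategy. Their reductions choose the type distributions or the feasible sets. Likewise, the known lower bounds on formulations of knapsack polytopes \cite{PV,AT} choose the item sizes. Here the sizes are drawn from one fixed law and the users are statistically identical, so the hard instance has to be encoded in the delivery ratios. Our results are the following.
\begin{itemize}
\item For on-off channels with a common on-gain, we give a closed-form feasibility condition and the minimum average power (Theorem~\ref{OnOff}).
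\item For every other common fading law, deciding feasibility to exponential accuracy is \#P-hard, even if the peak power is confined to an arbitrarily short interval (Theorem~\ref{Hard}). For Rayleigh and similar laws the peak power can be fixed. Thus, unless the polynomial hierarchy collapses, only on-off fading admits a general condition in the style of \cite{HBK}.
\item If such a law is bounded, or has a density bounded away from zero on some interval, then its feasible regions have no linear or semidefinite descriptions of polynomial size (Theorem~\ref{Size}). This needs no complexity assumption.
\item For arbitrary known independent laws, admission control and scheduling have a fully polynomial randomized approximation scheme in real arithmetic (Theorem~\ref{Scheme}). Its error in each loss probability is relative, and its cost depends on the smallest loss target $\delta$ only through $\log(1/\delta)$.
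\end{itemize}

Sections~\ref{Model} and~\ref{Formulation} set up the model and the problem. Section~\ref{Exact} treats exact admission control, Section~\ref{Proposed} develops the approximation scheme, and Section~\ref{Conclusion} concludes.

\section{System Model}
\label{Model}
We adopt the downlink of \cite{ETcont}. One BS serves $N$ users over one frequency channel in slots of duration $T$. The RT users form the set $\sNR=\{1,\dots,\NR\}$, with $\NR\geq1$, and the others form the set $\sNNR$. In slot $k$, user $i$ has power gain $\gamma_i(k)\geq0$ with distribution function $F_i$. The gains are independent across users and slots, and the BS learns them when the slot begins. The NRT gains are at most $\gamma_{\rm max}\in(0,\infty)$. Unlike \cite{ETcont}, we allow unbounded RT gains, so that Rayleigh fading is included.

\subsection{Packet Arrival Model}
The variable $a_i(k)\in\{0,1\}$ indicates whether a packet for user $i$ arrives at the start of slot $k$. It has mean $\lambda_i$ and is independent of all other arrivals and of the gains. Every packet has $L$ nats. An RT packet is lost unless it is delivered in its arrival slot. An NRT packet is either refused or queued until it is served.

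\subsection{Service Model}
In each slot the BS chooses powers $P_i(k)$ and durations $\mu_i(k)\geq0$ with
\begin{equation}
0\leq P_i(k)\leq\Pmax,\qquad \sum\nolimits_i\mu_i(k)\leq T.
\label{PerSlot}
\end{equation}
User $i$ is served at rate $R_i(k)=\log(1+P_i(k)\gamma_i(k))$. For an RT user, the delivery indicator $\One_i(k)$ is $1$ if $a_i(k)=1$ and $\mu_i(k)R_i(k)\geq L$, and is $0$ otherwise.

We write $x^+=\max(x,0)$ and $y(S)=\sum_{i\in S}y_i$. The indicator vector of a set $S$ is $\chi_S$.

\section{Problem Formulation}
\label{Formulation}
A policy is \emph{stationary} if its action depends only on the current arrivals and gains and on fresh randomness. For such policies we drop the slot index. A \emph{request} consists of delivery ratios $q_i\in[0,1]$, a power budget $\Pavg$ and an NRT sum throughput $R_0\geq0$. It is \emph{feasible} if stationary policies satisfy
\begin{align}
&\E[\One_i]\geq\lambda_iq_i\quad\forall i\in\sNR,\label{QoS}\\
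&\frac1T\sum\nolimits_i\E[P_i\mu_i]\leq\Pavg,\label{Power}\\
&\frac1T\sum\nolimits_{j\in\sNNR}\min\left(\lambda_jL,\E[\mu_jR_j]\right)\geq R_0\label{NRT}
\end{align}
with arbitrarily small error. This is the decision version of the problem in \cite{ETcont}.

The restriction to stationary policies is standard \cite{Neely}. The state of a slot is independent of the past, so the expected time averages of any causal policy are those of a stationary one. Also, an NRT queue can be kept stable at any throughput below the minimum in \eqref{NRT}, and at none above it.

For a fixed law $F$ that is not concentrated at zero, we define the problem $\ADM(F)$ as follows. There are $N$ RT users and no NRT users, $R_0=0$ and $L=1$. All users have the law $F$ and the same arrival rate $\lambda$. The input consists of rational numbers $\lambda,q_1,\dots,q_N,T,\Pmax,\Pavg$ and a rational tolerance $\tau>0$, all in binary. The answer must be ``yes'' if the request is feasible. It must be ``no'' if the request is infeasible even after \eqref{QoS} and \eqref{Power} are relaxed by $\tau$. Otherwise either answer is allowed.

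We call $F$ \emph{on-off} if its support has only one positive point. We call it \emph{regular} if it has a density bounded away from zero on some interval. The Rayleigh, Rician, Nakagami and log-normal laws are regular, as are their truncations.

\section{Exact Admission Control}
\label{Exact}
We proceed in three steps: i) we solve the on-off case, ii) we prove that every other law is hard, and iii) we bound the size of convex descriptions of the feasible region.

\subsection{On-Off Channels}
Let all RT gains lie in $\{0,g\}$. The on-probabilities and arrival rates may differ among the users. Let $\mathcal A$ be the random set of RT users that have a packet and gain $g$. Define
\[
M=\min\left(\NR,\left\lfloor (T/L)\log(1+\Pmax g)\right\rfloor\right)
\]
and $\phi(m)=(e^{mL/T}-1)/g$. Put $\Delta_0=0$ and $\Delta_m=\phi(m)-\phi(m-1)$ for $m\geq1$; this sequence is increasing. Finally, let
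\[
D_m=\max_{S\subseteq\sNR}\Big(\sum_{i\in S}\lambda_iq_i-\E\left[\min(m,|\mathcal A\cap S|)\right]\Big)\geq0.
\]

\begin{thm}
\label{OnOff}
For these channels, a request with $R_0=0$ is feasible if and only if $D_M=0$ and
\[
\Pavg\geq P^*\triangleq\sum_{m=0}^{M-1}(\Delta_{m+1}-\Delta_m)D_m.
\]
\end{thm}
\begin{proof}
Let $K$ be the number of packets delivered in a slot. Then $K\leq M$. By Jensen's inequality, the power averaged over the slot is at least
\[
\phi(K)=\sum_{m=0}^{M-1}(\Delta_{m+1}-\Delta_m)(K-m)^+.
\]
At most $\min(m,|\mathcal A\cap S|)+(K-m)^+$ of the delivered packets belong to $S$. Hence \eqref{QoS} implies $\E[(K-m)^+]\geq D_m$ for all $m$, which proves necessity.

For sufficiency, put $x_i=\lambda_iq_i$. The achievable pairs of delivery vector and power form a convex set. By the separation theorem it is enough to find, for all $y\geq0$ and $X\geq0$, a policy whose $y$-weighted deliveries minus $X$ times its power have mean at least $y\cdot x-XP^*$.

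Any $K\leq M$ users of $\mathcal A$ can be served with equal durations at power $\phi(K)\leq\Pmax$. Let $y_{(m)}$ be the $m$th largest weight in $\mathcal A$, or $0$ if $|\mathcal A|<m$. Serve the users of those ranks $m\leq M$ for which $y_{(m)}>X\Delta_m$. This policy earns
\[
\E\sum_{m=1}^M(y_{(m)}-X\Delta_m)^+=\int_0^\infty\!\E\left[\min(m_t,|\mathcal A\cap S_t|)\right]dt,
\]
where $S_t=\{i:y_i>t\}$ and $m_t$ is the largest $m\leq M$ with $X\Delta_m\leq t$. The integrand is at least $x(S_t)-D_{m_t}$. The integral of $x(S_t)$ is $y\cdot x$. Since $D_M=0$, the integral of $D_{m_t}$ is $XP^*$.
\end{proof}

The condition $D_M=0$ is the known polymatroid condition \cite{Alaei}, and the formula for $P^*$ adds power control to it. For statistically identical users, the maximum defining $D_m$ is attained by the $j$ users with the largest $q_i$, for some $j$. The test then takes $O(N^2)$ operations. The sum of the $j$ largest entries of $x$ equals $\min_t\,(jt+\sum_i(x_i-t)^+)$, so the feasible region is also described by a linear program with $O(N^2)$ inequalities.

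If $g$ and the on-probability are rational, the test solves $\ADM(F)$ in polynomial time on a Turing machine. Indeed, the $D_m$ are rational and $P^*$ is needed only to within $\tau/2$. The integer $M$ can be found exactly, because $|r-\log s|\geq2^{-b^{O(1)}}$ for rationals $r>0$ and $s>1$ of at most $b$ bits \cite{NW}.

\subsection{Hardness for All Other Fading Laws}
In the rest of this section the users are as in $\ADM(F)$, the law $F$ is not on-off, and $\Pavg=\Pmax=P$. Constraint \eqref{Power} is then void. We restrict $P$ to a fixed set $J\subset(0,\infty)$, which is any compact interval of positive length with rational endpoints. If $F$ is regular, $J$ may also be a single rational number.

User $i$ needs the airtime $1/\log(1+P\gamma_i)$. A set of users \emph{fits} if they all have packets and their airtimes add up to at most $T$. Let $\Pr[\mathcal F]$ be the probability that the family of fitting sets equals $\mathcal F$. The achievable delivery vectors form the polytope
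\begin{equation}
\Lambda=\sum\nolimits_{\mathcal F}\Pr[\mathcal F]\,\conv\{\chi_S:S\in\mathcal F\},
\label{Region}
\end{equation}
and a request is feasible exactly when $\lambda q\in\Lambda$. Given a weight vector $y$, we call a fitting set \emph{optimal} if it maximizes $y(S)$. We have
\[
h(y)\triangleq\max_{x\in\Lambda}y\cdot x=\E\Big[\max_{S\text{ fits}}y(S)\Big].
\]

\begin{lma}
\label{Support}
With an oracle for $\ADM(F)$, the value $h(y)$ at an integer vector $y\geq0$ can be computed to within $2^{-b}$ in time polynomial in $b$ and in the length of $(y,\lambda,P,T)$.
\end{lma}
\begin{proof}
Suppose that a convex body contains a known ball and lies in a known ball. Suppose also that, given $x$ and $\epsilon$, we can correctly assert either that $x$ is outside the body or that $x$ is within distance $\epsilon$ of it. Then the maximum of a linear function over the body can be computed to within $2^{-b}$ in oracle-polynomial time \cite[Theorem 4.3.2 and Corollary 4.3.11]{GLS}.

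We apply this to $\{x\in[-2,\lambda]^N:x^+\in\Lambda\}$. This set is convex because $\Lambda$ is down-closed in the nonnegative orthant. It contains the unit ball around $(-1,\dots,-1)$, and the maximum of $y\cdot x$ over it is $h(y)$. A point $x\in[-2,\lambda]^N$ is tested by one query with $q=x^+/\lambda$ and $\tau=\epsilon/N$.
\end{proof}

The next lemma shows that any two gain values can be made to behave like items of coprime sizes.

\begin{lma}
\label{TwoLevels}
Let $0<g_1<g_2$ and let $J$ have positive length. For every large prime $n$ there are an integer $p$ coprime to $n$, with $n<p=O(n)$, and multiples $P\in J$ and $T\leq n^2$ of $n^{-3}$, with the following property. Call a packet weak if its gain is within $n^{-3}$ of $g_1$, and strong if its gain is within $n^{-3}$ of $g_2$. Then $i\leq n$ weak and $j\leq p+1$ strong packets fit together if and only if $pi+nj\leq pn$.

The same holds with $P$ fixed in advance if $g_1$ may be chosen, depending on $n$, from a given compact interval of positive length in $(0,g_2)$.
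\end{lma}
\begin{proof}
The ratio $\rho=\log(1+Pg_2)/\log(1+Pg_1)>1$ is analytic in $P$. It tends to $g_2/g_1$ as $P\to0$ and to $1$ as $P\to\infty$, so it is not constant on $J$. For large $n$ its range on $J$ therefore contains two consecutive multiples of $1/n$. One of them is $p/n$ with $p$ coprime to $n$.

At a power where $\rho=p/n$, the airtimes for the gains $g_1$ and $g_2$ are $pu$ and $nu$, with $u=\Theta(1/n)$. Obtain $P\in J$ and $T$ by rounding this power and $(pn+\frac12)u$ to multiples of $n^{-3}$. The airtime is a locally Lipschitz function of the power and the gain. Hence the total airtime of the packets, minus $T$, is
\[
\left(pi+nj-pn-\tfrac12\right)u+O(n^{-2}).
\]
For large $n$ the first term determines the sign. For fixed $P$, vary $g_1$ instead, using that $\rho$ is strictly decreasing in $g_1$.
\end{proof}

Fix coprime $n$ and $p$, as well as $P$ and $T$. Suppose that the users with packets are exactly those in two disjoint sets $A$ and $B$, of sizes $n$ and $p$. Let $\pi$ be the conditional probability that $A$ and $B$ each fit, while no set $S$ with $p|S\cap A|+n|S\cap B|>pn$ fits. By symmetry, $\pi$ does not depend on $A$ and $B$. The next lemma confines the whole influence of $F$ to this one number.

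\begin{lma}
\label{Count}
Let $s_1,\dots,s_m,t$ be nonnegative integers, with $m\geq n$. Let $\nu$ be the number of $n$-element sets $A$ with $s(A)=t$. With an oracle for $\ADM(F)$, the product $\nu\pi$ can be computed to within $2^{-b}$ in time polynomial in $b$, $p$ and the length of the data. Only $\lambda\in[\frac14,\frac34]$ is used.
\end{lma}
\begin{proof}
Take the users $\sM=\{1,\dots,m\}$ and a set $B$ of $p$ further users, one of which we call user $0$. Let $K=1+t+s(\sM)$ and $H=K(m+n+1)$, and put
\[
y_j=\begin{cases}
pH+K+s_j,&j\in\sM,\\
nH+nK+t,&j=0,\\
nH,&j\in B\setminus\{0\}.
\end{cases}
\]
A \emph{tie} is a state in which one optimal set $S$ contains user $0$ and another optimal set $S'$ does not. In any state, the optimum after adding $z$ to $y_0$ has the form $\max(V_1+z,V_0)$, where $V_0$ is an integer and $V_1$ is an integer or $-\infty$. Its second difference at $z=0$ is $1$ if $V_1=V_0$ and is $0$ otherwise. Hence
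\begin{equation}
h(y+\chi_{\{0\}})+h(y-\chi_{\{0\}})-2h(y)=\Pr[\text{tie}].
\label{Second}
\end{equation}

In a tie, put $v=\chi_S-\chi_{S'}$ and $\alpha=-v(\sM)$. Then
\[
0=y\cdot v=H\big(nv(B)-p\alpha\big)+K(n-\alpha)+\Big(t+\sum_{j\in\sM}s_jv_j\Big).
\]
In absolute value, the last term is less than $K$, and the last two together are less than $H$. So all three terms vanish, which gives $\alpha=n$ and $v(B)=p$. A tie therefore needs at least $n+p$ arrivals. If there are exactly $n+p$, then $S=B$, and $S'$ is an $n$-element set $A\subseteq\sM$ with $s(A)=t$.

Conversely, let the set of arrivals be $A\cup B$ for such an $A$. Then $y(A)=y(B)$. A set with $i$ users from $A$ and $j$ users from $B$ has weight within $nK+t<H$ of $y(A)+H(pi+nj-pn)$. By coprimality, $pi+nj=pn$ holds only for $A$ and $B$ themselves. The sets heavier than $A$ are thus exactly those with $pi+nj>pn$. It follows that a tie has conditional probability $\pi$.

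Summing over the sets of arrivals, we see that \eqref{Second} is a polynomial in $\lambda$ of degree at most $N=m+p$, and that its coefficient of $\lambda^{n+p}$ is $\nu\pi$. Evaluate it by Lemma~\ref{Support} at $N+1$ equally spaced points of $[\frac14,\frac34]$ and interpolate. The inverse Vandermonde matrix has entries of polynomial length, so polynomially many extra bits of accuracy suffice.
\end{proof}

\begin{thm}
\label{Hard}
If $F$ is not on-off, then $\ADM(F)$ is \#P-hard under polynomial-time Turing reductions. This holds even when $\Pavg=\Pmax\in J$ and $\lambda\in[\frac14,\frac34]$.
\end{thm}
\begin{proof}
Counting the solutions of a subset-sum instance is \#P-hard \cite{FH}. Summing over cardinalities shows that computing $\nu$ is \#P-hard too. We can raise the cardinality by any $r$ without changing $\nu$: add $r$ items of value $K=1+t+\sum_js_j$, and add $rK$ to the target. Every solution must then use all the new items. We may therefore assume that $n$ is a prime larger than any given constant.

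Suppose first that $J$ has positive length. Since $F$ is not on-off, there are two disjoint compact intervals in $(0,\infty)$ of positive probability. Halve each one repeatedly, always keeping a closed half that carries at least half of the mass. The limit points $g_1<g_2$ satisfy
\begin{equation}
\Pr[|\gamma-g_l|\leq r]\geq cr,\qquad 0<r\leq1,\ l=1,2,
\label{Mass}
\end{equation}
for a constant $c>0$. If $J$ is a single point, then $F$ is regular. In that case we use the last part of Lemma~\ref{TwoLevels} inside an interval where the density is bounded below, and \eqref{Mass} holds again. In both cases, Lemma~\ref{TwoLevels} gives a triple $(p,P,T)$ with
\[
\pi\geq(cn^{-3})^{n+p}=2^{-O(n\log n)}\geq2^{1-n^2}.
\]

The reduction does not need to know $g_1$ or $g_2$. It tries the polynomially many triples in which $p<n^2$ is coprime to $n$ and $P,T$ have the form stated in Lemma~\ref{TwoLevels}. For each triple it computes $\pi$ to within $2^{-n^2-m-3}$. To do so it applies Lemma~\ref{Count} to $n$ zeros with target zero, an instance with exactly one solution. It keeps a triple whose estimate is at least $2^{-n^2}$. For this triple it computes $\nu\pi$ for the given instance to the same accuracy. Since $\nu\leq2^m$, the quotient of the two estimates is within $\frac14$ of $\nu$.
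\end{proof}

In \cite{HBK}, infeasibility always has a short witness that is easy to check, namely a subset whose inequality fails. Suppose that $\ADM(F)$ had witnesses of any such kind for a law that is not on-off. Then Theorem~\ref{Hard} would give $\mathrm{P}^{\#\mathrm{P}}\subseteq\mathrm{P}^{\mathrm{NP}}$. As observed in \cite{GNR}, this collapses the polynomial hierarchy by Toda's theorem \cite{Toda}.

\subsection{Size of Convex Descriptions}
A \emph{linear description} of size $r$ expresses a set as an affine image of the intersection of $\mathbb R_+^r$ with an affine subspace. A \emph{semidefinite description} of size $r$ uses the cone of $r\times r$ positive semidefinite matrices instead. Neither size grows when we take an affine image of the set or intersect it with an affine subspace.

Let $d=k^2$, and let $\sZ\subseteq\{0,1\}^d$ be the set of binary solutions of
\begin{equation}
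z_i+z_j=2z_{ij}+z'_{ij},\qquad1\leq i<j\leq k.
\label{Cor}
\end{equation}
These equations force $z_{ij}=z_iz_j$, so $\conv\sZ$ projects onto the correlation polytope on $k$ variables. Its linear descriptions thus have size $2^{\Omega(k)}$ \cite{FMPTW}, and its semidefinite descriptions have size $2^{\Omega(k^{2/13})}$ \cite{LRS}. We find $\conv\sZ$ inside $\Lambda$ with the following lemma, which does not depend on the values of the positive probabilities in \eqref{Region}.

\begin{lma}
\label{Slice}
Single out a user $0$. Let $y$ be a weight vector, and let $\sV$ be a nonempty set of vectors $v$ with $v_0=1$. Suppose that
\begin{itemize}
\item[(i)] almost surely, any two distinct optimal sets satisfy $\chi_S-\chi_{S'}\in\pm\sV$, and
\item[(ii)] each $v\in\sV$ arises in this way with probability $\pi_v>0$.
\end{itemize}
Then a scaled translate of $\conv\sV$ is the intersection of $\Lambda$ with an affine subspace.
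\end{lma}
\begin{proof}
By (i), distinct optimal sets differ in user $0$, so there are at most two of them in any state. A face of a Minkowski sum is the sum of the corresponding faces. Hence the face of $\Lambda$ on which $y\cdot x=h(y)$ is
\[
x^*+\Big\{\sum\nolimits_{v\in\sV}\alpha_vv:0\leq\alpha_v\leq\pi_v\Big\}
\]
for some $x^*$. Let $\epsilon=\min_v\pi_v$. On this face the equation $x_0=x_0^*+\epsilon$ says that $\sum_v\alpha_v=\epsilon$. It therefore cuts out $x^*+\epsilon\conv\sV$.
\end{proof}

To construct $y$, we start from a system of homogeneous integer linear equations in $v$ and a positive integer vector $y^0$ such that the system implies $y^0\cdot v=0$. Multiply the equations by the powers of a large base and add them. This gives one integer equation $b\cdot v=0$ with the same solutions in $\{-1,0,1\}^N$. Put
\begin{equation}
y=Hy^0+b,\qquad\text{with an integer }H>\|b\|_1.
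\label{Aggregate}
\end{equation}
For $v\in\{-1,0,1\}^N$, we then have $y\cdot v=0$ exactly when $v$ solves the system. Moreover, $y\cdot v$ has the sign of $y^0\cdot v$ whenever the latter is nonzero.

\begin{thm}
\label{Size}
Let $F$ be regular, or let it be bounded and not on-off. Fix $\lambda\in(0,1)$. There is a constant $c>0$ such that, for every large $N$, there are $P\in J$ and $T$ for which all linear and semidefinite descriptions of $\Lambda$ have size at least $2^{N^c}$. For regular $F$, the bound for linear descriptions is $2^{\Omega(\sqrt N)}$.
\end{thm}
\begin{proof}
Surplus users can be removed by imposing $x_i=0$. It is therefore enough to satisfy Lemma~\ref{Slice} with a set $\sV$ that maps linearly onto $\sZ$, using $O(d)$ users in the regular case and $d^{O(1)}$ users in the bounded case.

\emph{Regular laws.} Take $5d+2$ users. Name the coordinates of $v$ as $v_0$, four vectors $z,\bar z,t,\bar t$ of length $d$, and a vector $u$ of length $d+1$. The system consists of \eqref{Cor} and the coordinatewise equations
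\[
\bar z=v_0-z,\quad t=2z-v_0,\quad\bar t=-t,\quad u=-v_0.
\]
These imply that the coordinates of $v$ sum to zero, so we use \eqref{Aggregate} with $y^0=(1,\dots,1)$.

Consider the solutions in $\{-1,0,1\}^N$. If $v_0=0$, then $t=2z$ forces $z=0$, and so $v=0$. The solutions with $v_0=1$ correspond exactly to the points $z\in\sZ$. Let them form $\sV$. This proves (i).

Each $v\in\sV$ equals $\chi_S-\chi_{S'}$ for disjoint sets of size $2d+1$. Fix any $P\in J$. Let $w$ be the airtime of a gain in the interior of an interval where the density is bounded below, and let $T=(2d+1)w$. Consider the state in which every user has a packet and user $i$ has airtime $Ty_i/(y(S)+\frac12)$. In this state and in all nearby ones, a set $U$ fits exactly when $y(U)\leq y(S)$. Hence $S$ and $S'$ are both optimal. These airtimes tend to $w$ as $H\to\infty$, so for large $H$ such states have positive probability. This proves (ii).

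\emph{Bounded laws that are not regular.} Let $g_2$ be the largest point of the support, and let $g_1$ be another positive point of it. For large $d$, choose a prime $n\in[2d,4d]$ and take $p,P,T$ from Lemma~\ref{TwoLevels}. Then $p\leq Cn$ for a constant integer $C$. Almost surely no gain exceeds $g_2$, so no fitting set has more than $p$ users.

Choose a prime $\ell$ between $(3p)^{4(C+1)}$ and twice that number. By the Bose--Chowla theorem \cite{BC}, there are $\ell$ integers $s_j\in[1,\ell^p]$ such that distinct multisets of $p$ of them have distinct sums. Take user $0$ and two groups $\sM_1,\sM_2$ of $(\ell-1)/2$ users each. Give the users in the groups distinct labels $s_j$.

A \emph{pattern} is a set $A\cup B$ with $A\subseteq\sM_1$, $B\subseteq\sM_2$, $|A|=n$ and $|B|=p-1$. There are at least $(\ell/3p)^{n+p-1}$ patterns, and $s(B)-s(A)$ takes at most $3p\ell^p$ values. So some value $t$ is taken by at least
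\[
\ell^{n-1}/(3p)^{n+p}\geq\ell^{3n/4-1}\geq\ell^d>\sum\nolimits_{i<d}\tbinom{\ell-1}{i}
\]
patterns. By the Sauer--Shelah lemma \cite{Sauer}, a family of this size shatters a set $I$ of $d$ users. That is, every subset of $I$ is the intersection of $I$ with a pattern of value $t$. This use of shattering is borrowed from hardness proofs for lattice problems \cite{Mic}.

Define $z\in\mathbb R^I$ by $z_j=-v_j$ on $I\cap\sM_1$ and $z_j=v_j$ on $I\cap\sM_2$, and identify $\mathbb R^I$ with $\mathbb R^d$. The system consists of \eqref{Cor} and
\[
v(\sM_1)=-nv_0,\ \ v(\sM_2)=(p-1)v_0,\ \ \sum_{j\neq0}s_jv_j=tv_0.
\]
We use \eqref{Aggregate} with $y^0$ equal to $p$ on $\sM_1$ and to $n$ elsewhere. Let $\sV$ consist of the solutions of the form $\chi_{B\cup\{0\}}-\chi_A$, where $A\cup B$ is a pattern. By the choice of $I$, the map $v\mapsto z$ takes $\sV$ onto $\sZ$.

To prove (i), let $v$ be the difference of the indicator vectors of two optimal sets. It solves the system and has at most $p$ entries of each sign. Suppose that $v_0=0$. Then the positive and negative supports have equal sizes and equal label sums. Padding both with copies of one label and applying the Bose--Chowla property gives $v=0$. Otherwise we may assume that $v_0=1$. User $0$ and $p-1$ users of $\sM_2$ then already account for $p$ positive entries, so there are no others. The first two equations now show that $v$ comes from a pattern, and thus $v\in\sV$.

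To prove (ii), let $\chi_{B\cup\{0\}}-\chi_A\in\sV$. With positive probability, exactly the users of $A\cup B\cup\{0\}$ have packets, those of $A$ being weak and the others strong. A set $U$ of these users then fits exactly when $y^0(U)\leq pn$. By coprimality, equality holds only for $A$ and $B\cup\{0\}$. These two sets have the same weight under $y$, so both are optimal.
\end{proof}

\section{Proposed Algorithm}
\label{Proposed}
We return to the full model, with NRT users and arbitrary laws $F_i$. Let $\delta_i=\lambda_i(1-q_i)$ be the loss probability per slot that RT user $i$ tolerates. We assume that $\delta=\min_i\delta_i>0$ and $0<\Pavg\leq\Pmax$, and we put $\Rmax=\log(1+\Pmax\gamma_{\rm max})$.

We count operations on real numbers. One operation is an arithmetic step, a comparison, an exponential or logarithm, a uniform random draw, or an evaluation of $F_i$, of its left limit or of its quantile function $F_i^{-1}$. Fix an accuracy $\epsilon\in(0,1)$ and a failure probability $\xi\in(0,1)$. In this section, ``polynomial'' means polynomial in
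\[
N,\quad1/\epsilon,\quad\log(1/\delta),\quad\log(\Pmax/\Pavg),\quad\log(1/\xi).
\]
We set $\eta=\epsilon/(20N)$ and $\bar N=N+1$.

The construction has four steps: i) we pass to a finite system, ii) we solve its per-slot problem approximately, iii) we build a sampling law under which the costly states are not rare, and iv) we run a multiplicative weights method on samples from that law.

\subsection{Reduction to a Finite System}
We add to each action a vector $r=(r_j)_{j\in\sNNR}$ of admitted rates, taken from
\[
\mathcal R=\Big\{r:0\leq r_j\leq\min\big(\tfrac{\lambda_jL}{T},\Rmax\big),\ \sum\nolimits_jr_j\geq R_0\Big\}.
\]
An action then has $\bar N$ nonnegative costs:
\begin{align*}
c_0&=\sum\nolimits_iP_i\mu_i/(T\Pavg),\\
c_i&=(a_i-\One_i)/\delta_i,&&i\in\sNR,\\
c_j&=1+(r_j-\mu_jR_j/T)/\Rmax\leq2,&&j\in\sNNR.
\end{align*}
If the request is feasible, then $\mathcal R$ is nonempty and some stationary policy has all expected costs at most $1+\eta$.

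Let $\beta=1-\eta/N$, and let $K$ be the least integer with $N\beta^K\leq\eta\delta/2$. The BS draws $U_i$ uniformly from $[F_i(\gamma_i-),F_i(\gamma_i)]$. Then $U_i$ is uniform on $(0,1)$ and $\gamma_i=F_i^{-1}(U_i)$ almost surely. If $U_i\in(\beta^k,\beta^{k-1}]$ with $k\leq K$, user $i$ has level $k$ and quantized gain $F_i^{-1}(\beta^k)$. Otherwise it has level $K+1$ and quantized gain $0$. Let $\sP$ consist of the powers $\Pmax(1+\eta)^{-j}$, $j=0,1,\dots$, down to the first one that is at most $\eta\Pavg$.

The state $\omega$ of the \emph{finite system} consists of the arrivals and the levels. It has a known product law $f=\prod_if_i$. The rates are computed from the quantized gains, the powers come from $\sP$, and an RT packet gets either no time or exactly the time $L/R_i$. Quantized gains never exceed true gains. A policy for the finite system can therefore be run on the true channel at no greater cost.

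\begin{lma}
\label{Finite}
If the request is feasible, then the finite system has a policy whose expected costs are all at most $1+6\eta$.
\end{lma}
\begin{proof}
Take a policy for the original system with expected costs at most $1+\eta$. Given the levels, draw each $U_i'$ uniformly from the interval of its level. If no user has level $K+1$, use the action that this policy takes for the virtual gains $F_i^{-1}(\beta U_i')$. These are at most the quantized gains, so the costs are at most the virtual costs. The vector $\beta U'$ has density at most $\beta^{-N}\leq1/(1-\eta)$ on the unit cube. Since costs are nonnegative, each expected virtual cost is at most $(1+\eta)/(1-\eta)$.

If some user has level $K+1$, stay idle. This has probability at most $\eta\delta/2$, and each cost is then at most $2/\delta$.

Finally, cancel the unsuccessful RT transmissions, round all powers up to $\sP$, and shorten the remaining RT transmissions to $L/R_i$. This replaces $c_0$ by at most $(1+\eta)c_0+\eta$ and increases no other cost. Each expected cost is now at most $(1+\eta)^2/(1-\eta)+2\eta\leq1+6\eta$.
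\end{proof}

\subsection{Approximate Solution of the Per-Slot Problem}
In a given state, each RT user has a short list of \emph{options}. It may be left unserved. If it has a packet and a positive quantized gain, it may also be served at any power in $\sP$.

\begin{lma}
\label{Oracle}
Given positive weights $\theta_0,\dots,\theta_N$ and a state of the finite system, an action that minimizes $\theta\cdot c$ within a factor $1+\eta$ can be found in polynomially many operations.
\end{lma}
\begin{proof}
The best $r$ is found greedily. Let
\[
\psi=\frac1T\max_{j\in\sNNR,\,P\in\sP}\Big(\frac{\theta_jR_j(P)}{\Rmax}-\frac{\theta_0P}{\Pavg}\Big)^+,
\]
with $\psi=0$ if there are no NRT users. The time left by the RT users is best given to a maximizing pair, or left idle if $\psi=0$. The weighted cost is then
\[
\Big(\sum_{j\in\sNNR}\theta_j\big(1+\tfrac{r_j}{\Rmax}\big)-\psi T\Big)+\sum_{i\in\sNR}\kappa_i.
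\]
Here $\kappa_i=\theta_ia_i/\delta_i$ if user $i$ is unserved, and $\kappa_i=(\psi+\theta_0P_i/(T\Pavg))\mu_i$ otherwise. The first bracket is nonnegative. It is thus enough to minimize $\sum_i\kappa_i$ within a factor $1+\eta$, subject to $\sum_{i\in\sNR}\mu_i\leq T$.

We use the rounding method of \cite{IK}. Try every option value $\kappa$ as the largest term of an optimal solution; the case $\kappa=0$ is trivial. Discard the options of larger value, and round the other values up to multiples of $\eta\kappa/N$. Dynamic programming gives the least total duration for each of the $O(N^2/\eta)$ rounded totals. For the correct $\kappa$, the rounding error is at most $\eta\kappa$, which is at most $\eta$ times the optimum.
\end{proof}

\subsection{Sampling the Rare States}
The loss costs can be as large as $1/\delta$, so plain sampling from $f$ is too slow. The next lemma shows that the least total cost of a state is determined, up to a factor $O(N)$, by a few events that involve only sums of independent variables. We sample these events by the rounding technique for counting knapsack solutions \cite{GKMSVV}, and we mix the samplers in the manner of \cite{KLM}.

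Let $C(\omega)$ be the least value of $\|c\|_1$ over all actions in state $\omega$.

\begin{lma}
\label{Sampler}
In polynomially many operations we can either prove the request infeasible or construct a law $\tilde f$ such that $\tilde f>0$ wherever $f>0$, and
\begin{equation}
C(\omega)f(\omega)\leq11N\bar N\tilde f(\omega)\quad\text{for all }\omega.
\label{Ratio}
\end{equation}
Sampling from $\tilde f$ and evaluating it take polynomially many operations.
\end{lma}
\begin{proof}
If $\mathcal R$ is empty, the request is infeasible, so assume that it is not. Define the \emph{charge} of an option of RT user $i$ as $c_i+P_i\mu_i/(T\Pavg)$. For $k\geq1$, let $w_{ik}$ be the least duration among its options of charge at most $2^k$, or $\infty$ if there are none. This depends only on the state $\omega_i$ of user $i$. The events
\[
\sE_k=\Big\{\sum\nolimits_{i\in\sNR}w_{ik}>T\Big\}
\]
decrease in $k$ and are empty once $2^k\geq1/\delta$. Put
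\[
B(\omega)=2+\sum\nolimits_{k:\,\omega\in\sE_k}2^k.
\]
This equals $2^k$ for the least $k\geq1$ with $\omega\notin\sE_k$.

Some action has all charges at most $B$ and leaves the NRT users idle, so $C\leq NB$. If $B>2$, every action has a charge above $B/2$. Hence $B\leq2+2C$. For a feasible request, Lemma~\ref{Finite} now gives
\begin{equation}
\E[B]\leq2+2\bar N(1+6\eta)\leq4\bar N.
\label{MeanB}
\end{equation}

Fix $k$. Let $G_{\NR+1}(x)$ be $1$ for $x<0$ and $0$ otherwise. For $i=\NR,\dots,1$, obtain $G_i(x)$ by rounding $\E[G_{i+1}(x-w_{ik})]$ up to an integer power of $1+1/N$, leaving zero unchanged. By induction, $G_i(x)$ is at least $\Pr[\sum_{j\geq i}w_{jk}>x]$ and at most $e$ times this probability. In particular, $b_k\triangleq G_1(T)$ satisfies $\Pr[\sE_k]\leq b_k\leq e\Pr[\sE_k]$.

Each $G_i$ is a nonincreasing step function with values in $[0,1]$. The largest value of $w_{ik}$ is attained when user $i$ has a packet and level $K+1$, which has probability at least $\delta\beta^K$. So the positive values of $G_i$ are at least $(\delta\beta^K)^N$, and $G_i$ has polynomially many steps. Each of its breakpoints is a breakpoint of $G_{i+1}$ plus a value of $w_{ik}$. All these functions can therefore be computed in polynomially many operations.

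If $b_k>0$, start from $x_1=T$ and draw the RT states in order. Choose $\omega_i$ with probability
\[
\frac{f_i(\omega_i)\,G_{i+1}(x_i-w_{ik}(\omega_i))}{\E[G_{i+1}(x_i-w_{ik})]},
\]
and put $x_{i+1}=x_i-w_{ik}(\omega_i)$. Draw the NRT states from their own laws. Each denominator is positive and at most $G_i(x_i)$. The product telescopes, so each $\omega\in\sE_k$ is drawn with probability at least $f(\omega)/b_k$.

Let $Z=2+\sum_k2^kb_k\leq e\E[B]$. If $Z>11\bar N$, then \eqref{MeanB} proves the request infeasible. Otherwise, let $\tilde f$ be the mixture that gives weight $2/Z$ to $f$ and weight $2^kb_k/Z$ to the $k$th sampler. Then $\tilde f\geq fB/Z$. Together with $C\leq NB$, this gives \eqref{Ratio}.
\end{proof}

\subsection{The Algorithm and Its Guarantee}
Algorithm~\ref{Alg} combines these parts. Its weights play the role of the virtual queues in \cite{ETcont}. They are, however, updated multiplicatively and offline, on states drawn from $\tilde f$.

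\begin{algorithm}
\caption{Admission Control and Policy Construction}
\label{Alg}
\begin{algorithmic}[1]
\STATE Apply Lemma~\ref{Sampler}. Reject if it proves infeasibility.
\STATE Set $W=22N\bar N^2/\eta$, $n=\lceil(W/\eta)^2\log(2\bar N/\xi)\rceil$ and $\alpha=W^{-1}\sqrt{8(\log\bar N)/n}$.
\FOR{$t=1,\dots,n$}
\STATE Let $\theta^t$ be the probability vector on $\{0,\dots,N\}$ with $\theta^t_l\propto\exp(\alpha\sum_{s<t}\hat c^s_l)$.
\STATE Let $\Pi_t$ be the rule of Lemma~\ref{Oracle} for the weights $\theta^t_l+\eta/\bar N$.
\STATE Draw $\omega$ from $\tilde f$. Let $\hat c^t$ be the cost vector of $\Pi_t$ in state $\omega$, multiplied by $f(\omega)/\tilde f(\omega)$.
\ENDFOR
\STATE Reject if $\frac1n\sum_t\hat c^t_l>1+11\eta$ for some $l$.
\STATE Output the policy that, in each slot, quantizes the state and applies $\Pi_t$ for a uniformly random $t$.
\end{algorithmic}
\end{algorithm}

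\begin{thm}
\label{Scheme}
Under the assumptions of this section, Algorithm~\ref{Alg} uses polynomially many operations, and so does its output policy in each slot. The policy always satisfies \eqref{PerSlot}. With probability at least $1-\xi$, a feasible request is not rejected, and any policy that is output satisfies
\begin{align*}
&\E[a_i-\One_i]\leq(1+\epsilon)\lambda_i(1-q_i)\quad\forall i\in\sNR,\\
&\frac1T\sum\nolimits_i\E[P_i\mu_i]\leq(1+\epsilon)\Pavg,
\end{align*}
as well as \eqref{NRT} with $R_0-\epsilon\Rmax$ in place of $R_0$.
\end{thm}
\begin{proof}
The operation counts follow from Lemmas~\ref{Oracle} and~\ref{Sampler}, and \eqref{PerSlot} holds by construction.

The weights used by $\Pi_t$ lie in $[\eta/\bar N,1+\eta]$ and sum to $1+\eta$. By Lemma~\ref{Oracle}, the cost vector of $\Pi_t$ in state $\omega$ satisfies
\[
(\eta/\bar N)\|c\|_1\leq(1+\eta)^2C(\omega)\leq2C(\omega).
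\]
By \eqref{Ratio}, all coordinates of $\hat c^t$ therefore lie in $[0,W]$. Given the earlier rounds, the mean of $\hat c^t$ is the expected cost vector $\bar c^t$ of $\Pi_t$ under $f$.

By the Azuma--Hoeffding inequality, each of the $\bar N+1$ inequalities
\begin{equation}
\sum_t(\bar c^t_l-\hat c^t_l)\leq\eta n\ \ \forall l,\qquad\sum_t\theta^t\cdot(\hat c^t-\bar c^t)\leq\eta n
\label{Azuma}
\end{equation}
fails with probability at most $e^{-2\eta^2n/W^2}\leq(\xi/2\bar N)^2$. So they all hold with probability at least $1-\xi$, and we assume that they do. The regret bound for exponential weights \cite[Theorem 2.2]{CBL} states that
\begin{equation}
\max_l\sum_t\hat c^t_l\leq\sum_t\theta^t\cdot\hat c^t+W\sqrt{\tfrac n2\log\bar N},
\label{Regret}
\end{equation}
and the last term is at most $\eta n$.

Suppose that the request is feasible. Then Step 1 does not reject. Comparing $\Pi_t$, state by state, with the policy of Lemma~\ref{Finite} gives
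\[
\theta^t\cdot\bar c^t\leq(1+\eta)^2(1+6\eta)\leq1+9\eta.
\]
By \eqref{Azuma} and \eqref{Regret}, every coordinate of $\frac1n\sum_t\hat c^t$ is at most $1+11\eta$. The request is thus accepted.

Now suppose that a policy is output. Its expected cost vector in the finite system is $\frac1n\sum_t\bar c^t$. By \eqref{Azuma}, every coordinate is at most $1+12\eta\leq1+\epsilon/N$, and the same bound holds on the true channel. This gives the claims on loss and power. It also gives $\E[\mu_jR_j]/T\geq\E[r_j]-\epsilon\Rmax/N$ for every NRT user. Since $\E[r]\in\mathcal R$, summing over $j$ gives the claim on throughput.
\end{proof}

The output policy is stationary, so its loss and power guarantees hold from the first slot on. The degree of our polynomial bound is high, and we have made no attempt to reduce it.

\section{Conclusions}
\label{Conclusion}
We classified the fading laws by the complexity of exact admission control under one-slot deadlines, for statistically identical users and with the peak power as an input. On-off fading has a closed-form test, and every other law is \#P-hard. For the regular laws and the remaining bounded laws, the feasible regions also have no polynomial-size linear or semidefinite descriptions. Allowing a relative error $\epsilon$ in the loss targets and the average power, and an additive error in the NRT throughput, makes the problem tractable for all known independent laws, even when the loss targets are exponentially small.

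Two cases are not covered. For laws that are not regular, we have not classified the problem at a single fixed peak power. For laws that are neither regular nor bounded, we have proved hardness but not the bound on description size.

\end{document}
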